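# The cost of trading side constraints for precedence constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Precedence constrained linear programs can be solved at very large scale when they have few side constraints. We ask whether the number of side constraints can be lowered by a reformulation, valid for all linear objectives, that adds jobs and precedences. We show that for every $q\ge1$ there are production scheduling problems with $O(qn^2)$ jobs and $q$ cardinality constraints for which saving even one side constraint requires size $2^{\Omega(\sqrt n)}$. For the $n\times n$ assignment problem, saving $k$ of its $n$ side constraints requires size $2^{\Omega(\sqrt k)}$, even if an error of $1/(200n^3)$ per coordinate is tolerated. For exact reformulations that map every closure to a 0/1 schedule, the required size is $2^{\Theta(k)}$, up to a factor polynomial in $n$.

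## 1 Introduction

We consider linear programs made up of many precedence constraints $x_i\le x_j$ and a few arbitrary side constraints. Bienstock and Zuckerberg [BZ10] solve such problems with millions of variables by treating the two kinds of constraint very differently. Precedences are handled by minimum cut computations, and are nearly free. The number of side constraints is the parameter that matters: it is the dimension of the Lagrangian dual, and it bounds the number of distinct fractional values in an extreme point.

Which kind a constraint belongs to depends on the variables chosen. In the usual model of production scheduling, the rule that a job is performed in at most one period and at one facility does not look like a precedence. Lemma 3 of [BZ10] is a change of variables that turns it into a chain of precedences, so that only the capacities and other ad hoc rows remain on the side. It is natural to try to go further. Could a better change of variables, perhaps with polynomially many auxiliary jobs, absorb the capacity constraints too, or compress them into a smaller number of rows?

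We show that in general not even one of them can be saved at polynomial cost, whatever their number. Thus each additional side constraint strictly enlarges the class of polytopes that can be modeled in polynomial size. For the assignment problem, which has capacities but no precedences between jobs, some savings are possible. In polynomial size one can absorb $\Omega(\log n)$ of its $n$ capacity constraints, and no more than $O(\log^2n)$.

The bounds are unconditional. They concern reformulations of the feasible region, which work for every linear objective. They do not restrict preprocessing that depends on a particular objective.

## 2 Definitions and Preliminaries

### 2.1 Precedence Constrained Formulations

Logarithms are in base 2 unless written $\ln$.

**Definition 1** *A precedence graph $G$ is a directed graph whose nodes are a set $\mathcal N$ of jobs and two terminals $0,1$. Its arc set $\mathcal A$ contains $(0,1)$, and contains $(0,j)$ and $(j,1)$ for every job $j$. With the convention $x_0=0$, $x_1=1$, the slack of an arc $e=(i,j)$ is $s_e(x)=x_j-x_i$, and*

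$$P(G)=\{x\in R^{\mathcal N}: s_e(x)\ge0\ \ \forall e\in\mathcal A\}.$$

*A closure is a set $S$ of nodes that contains $1$, does not contain $0$, and is left by no arc.*

We identify a closure with its incidence vector. The closures are the extreme points of $P(G)$, and optimizing over them is a minimum cut problem [P76]. We have $s_e(S)=1$ if $e$ enters $S$, and $s_e(S)=0$ otherwise.

**Definition 2** *A formulation consists of a precedence graph $G$, a list of $q$ side constraints, and an affine map $\pi$. Each side constraint is a linear inequality or a linear equation. The size of the formulation is $N=|\mathcal N|+q$.*

*Let $K$ be the set of points of $P(G)$ that satisfy the side constraints. We have a formulation of a polytope $Q$ if $\pi(K)=Q$. We have an $\epsilon$-accurate formulation of $Q$ if every point of either of $\pi(K)$ and $Q$ is within $\ell_\infty$ distance $\epsilon$ of the other.*

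The coefficients of $\pi$ and of the side constraints are arbitrary real numbers. A formulation turns every linear program over $Q$ into an instance of the General Precedence Constrained Problem of [BZ10] with $q$ side constraints.

### 2.2 Background

#### 2.2.1 Production Scheduling and Assignment

We only need the one-facility case of the Precedence Constrained Production Scheduling Problem of [BZ10]. There is a variable $y_{j,t}$ for the fraction of job $j$ performed in period $t$, and the feasible region is

$$\textbf{(PCPSP):}\qquad \sum_{\tau\le t}y_{i,\tau}\le\sum_{\tau\le t}y_{j,\tau}\quad\text{for every precedence }(i,j)\text{ and period }t, \tag{1}$$

$$\sum_t y_{j,t}\le1\ \ \forall j,\qquad y\ge0,\qquad Dy\le d. \tag{2}$$

By Lemma 3 of [BZ10], the variables $\sum_{\tau\le t}y_{j,\tau}$ give a formulation whose only side constraints are the rows of $Dy\le d$.

Take $n$ jobs, $n$ periods of capacity one and no precedences, and require every job to be performed. The result is the *assignment polytope* $B_n$, the set of doubly stochastic $n\times n$ matrices. Rows correspond to jobs and columns to periods. The construction just mentioned gives a formulation of $B_n$ with $n$ side constraints and size $O(n^2)$. It has the following property.

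**Definition 3** *A formulation of $B_n$ is integral if $\pi$ maps every closure to a 0/1 matrix with at most one 1 in each row.*

In other words, the extreme solutions of the Lagrangian subproblem are schedules, although they may violate capacities.

#### 2.2.2 Previous work

The algorithm of [BZ10] is studied further in [MEGMQR18]. There is also a literature on finding a large network submatrix in a given linear program; see [GKR09] and its references. That work keeps the given rows, whereas we allow arbitrary new variables and rows.

The use of communication arguments to bound the size of extended formulations goes back to [Y91]. General bounds of that type say nothing about our question, because the polytopes we consider have polynomially many facets. The closest result is due to Fiorini and Pashkovich [FP15]. They show that writing $B_n$ as a projection of an uncapacitated flow polytope takes $\Omega(2^n/\sqrt n)$ arcs, and they propose studying the expressive power of other modeling tools. An exponential bound for dynamic programs in the form of $(\min,+)$ circuits appears in [JS82]. Neither model covers minimum cuts, and neither allows side constraints.

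Reformulations with few *integrality* constraints are studied in [BHWZ18] and [CWZ18]. The effect of one side constraint on the *integer hull* of the assignment problem is studied in [JSY22]. We know of no earlier trade-off between size and the number of linear side constraints over a precedence system.

Our proofs use the communication lower bound for matching of Raz and Wigderson [RW92]. They also adapt the entropy argument by which Palmer and Pálvölgyi [PP21], following [KOW18], count stable matchings. Other borrowed tools are credited where they appear.

## 3 Our results

In the first two theorems $C$ is an absolute constant.

**Theorem 4** *For all $q\ge1$ and $n\ge2$ there is an instance of PCPSP with $q(n^2+4n)$ jobs, $q+1$ periods and $q$ side constraints, each limiting the number of jobs performed in one period, with the following property. If its feasible region has a formulation of size $N$ with fewer than $q$ side constraints, then*

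$$n\le C\log^2(N+2).$$

So with $q$ side constraints size $O(q^2n^2)$ suffices, while with $q-1$ the size must be $2^{\Omega(\sqrt n)}$.

**Theorem 5** *Let $\epsilon=1/(200n^3)$. If $B_n$ has an $\epsilon$-accurate formulation of size $N$ with $q$ side constraints, then*

$$q\ge n-C\log^2(N+2).$$

**Theorem 6** *(a) If $B_n$ has an integral formulation of size $N$ with $q$ side constraints, then $q\ge n-10\log(2N+3)$.*

*(b) For $n\ge2$ and $1\le k\le n$, the polytope $B_n$ has an integral formulation with $n-k$ side constraints and size at most $22^kn^5$.*

The difficulty in the lower bounds is that the side constraints of a formulation need not resemble the original ones. We deal with this in two steps. Lemma 8 shows that when the side constraints are dropped, the linear relations that hold on $Q$ can fail in at most $q$ independent ways. Lemma 9 is then used to confine these failures to a small part of the problem.

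**Observation 7** *If $Q$ has a formulation, then every nonempty face of $Q$ has a formulation with the same size and the same number of side constraints.*

Indeed, the preimage of the face is a face of $K$, obtained by turning some inequalities into equations. For a precedence this amounts to adding the reverse arc.

**Lemma 8** *Suppose that a nonempty polytope $Q$ has a formulation of size $N$ with $q$ side constraints. Let $y_i$, $i\in I$, be finitely many affine functions that are nonnegative on $Q$. Then there are an acyclic precedence graph $G'$ with at most $N$ jobs, affine functions $Y_i$ of its variables, and a linear space $Z$ of affine functions with $\dim Z\le q$, such that:*

*(a) $Y_i=\sum_e\lambda^i_es_e$ for some multipliers $\lambda^i_e\ge0$;*

*(b) for every $v\in Q$ there is an $x\in P(G')$ with $Y_i(x)=y_i(v)$ for all $i$;*

*(c) if $\sum_i\gamma_iy_i$ vanishes on $Q$, then $\sum_i\gamma_iY_i\in Z$.*

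*If all the functions $y_i\circ\pi$ are nonnegative on $P(G)$, we can also arrange that:*

*(d) for every closure $S'$ of $G'$ there is a closure $S$ of $G$ with $Y_i(S')=y_i(\pi(S))$ for all $i$.*

*Proof.* Turn each side inequality into an equation by adding a new job, multiplied by a large constant, as its slack. Next add the reverse of every arc whose slack vanishes on all of $K$, and contract the strongly connected components. The terminals lie in different components since $K\neq\emptyset$. Call the resulting acyclic graph $G'$, and write $K$, $\pi$ and the side constraints $Dx=d$ in its variables.

Every arc of $G'$ has positive slack at some point of $K$. Averaging these points shows that $K$ meets the interior of $P(G')$. Hence the affine hull of $K$ is $\{x:Dx=d\}$. Let $Z$ be the span of the $q$ coordinates of $d-Dx$. Then $Z$ is exactly the space of affine functions that vanish on $K$.

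By linear programming duality,

$$y_i\circ\pi=\sum_e\lambda^i_es_e+z_i,\qquad\lambda^i\ge0,\quad z_i\in Z.$$

Here the nonnegative constant term has been absorbed by the arc $(0,1)$, whose slack is 1. Put $Y_i=y_i\circ\pi-z_i$. Then (a) holds, and (b) and (c) follow because $Y_i=y_i\circ\pi$ on $K$. If $y_i\circ\pi\ge0$ on $P(G)$, duality over $P(G')$ lets us take $z_i=0$, which gives (d). ■

**Note:** The duality step is the analogue for closures of Lemma 2 of [FP15].

**Lemma 9** *Let $g_e$, $e\in E$, be finitely many vectors in a real space of dimension at most $q$, and suppose that some pairs of elements of $E$ are declared to conflict. There is a conflict-free set $M\subseteq E$ with $|M|\le q$ and the following property. If $e\notin M$ conflicts with no member of $M$, then $g_e=\sum_{m\in M}\kappa_mg_m$ with all $|\kappa_m|\le1$.*

*Proof.* We use the familiar maximum volume argument (see, e.g., [AK08]). Consider the conflict-free sets whose vectors are linearly independent. Among those of largest cardinality, let $M$ maximize the volume of the parallelepiped spanned by its vectors, in some fixed inner product. If $M\cup\{e\}$ is conflict-free, then $g_e=\sum\kappa_mg_m$ by maximality of $|M|$. Exchanging $m$ for $e$ gives a conflict-free set and multiplies the volume by $|\kappa_m|$. ■

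## 4 A General Lower Bound Template

We will turn a small formulation into a short conversation between two players. One of them holds a primal point and the other a dual certificate. The players have unlimited computing power and may share random bits. The cost of a protocol is the largest number of bits exchanged.

**Definition 10** *Let $|U|=|W|=k$. In the Hall game, one player holds a bijection $\sigma:U\to W$, and the other holds sets $A\subseteq U$ and $B\subseteq W$ with $|A|=|B|+1$. A witness is a pair $(a,\sigma(a))$ with $a\in A$ and $\sigma(a)\notin B$. The input is critical if it has exactly one witness.*

On a critical input with witness $(a^*,\sigma(a^*))$, counting gives $B=\sigma(A\setminus\{a^*\})$. Hence

$$a\in A\iff\sigma(a)\in B\qquad\text{for all }a\ne a^*. \tag{3}$$

The next lemma is a variant of the main result of [RW92], and the proof is theirs. We include it because we need a guarantee on critical inputs only. It relies on the theorem of [KS92] and [R92] that deciding with error at most $1/3$ whether two subsets of $\{1,\dots,m\}$, one held by each player, are disjoint has cost $\Omega(m)$.

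**Lemma 11** *Suppose that on every critical input a protocol for the Hall game makes both players output the witness with probability at least $1/3$. Then its cost is $\Omega(k)$.*

*Proof.* The players can compare and verify their outputs with $O(\log k)$ more bits. After four repetitions we may thus assume that the protocol always outputs a witness or reports failure, and that it succeeds with probability more than $4/5$ on critical inputs.

Let $m=\lfloor(k-1)/2\rfloor$, and let the players hold $X,X'\subseteq\{1,\dots,m\}$. Reserve distinct elements $a^*,a_i,a_i'\in U$ and $b^*,b_i,b_i'\in W$ for $1\le i\le m$. The first player maps $a^*$ to $b^*$. She maps $(a_i,a_i')$ to $(b_i',b_i)$ if $i\in X$, and to $(b_i,b_i')$ otherwise. If one element is left over on each side, she matches these two. The second player takes

$$A=\{a^*\}\cup\{a_i:i\in X'\},\qquad B=\{b_i:i\in X'\}.$$

The witnesses are $(a^*,b^*)$ and the pairs $(a_i,b_i')$ with $i\in X\cap X'$.

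The players relabel $U$ and $W$ by shared random permutations and run the protocol. If $X\cap X'=\emptyset$, it returns the image of $(a^*,b^*)$ with probability more than $4/5$. Otherwise there are at least two witnesses. Exchanging two witnesses, in both $U$ and $W$, preserves $(\sigma,A,B)$. So given the relabeled input, the image of $(a^*,b^*)$ is uniform among its witnesses, and it is returned with probability at most $1/2$. A constant number of repetitions decides disjointness. ■

We now describe the template. The players know an acyclic precedence graph $G$ with at most $N$ jobs, and functions

$$R=\sum_e\rho_es_e,\qquad Y_i=\sum_e\lambda_e^is_e\quad(i\in I),$$

with all multipliers nonnegative. The *primal player* holds $x\in P(G)$ with $R(x)=1$. The *dual player* holds $\gamma\in R^I$ such that, as affine functions,

$$R=\sum_i\gamma_iY_i. \tag{4}$$

The dual player builds a weighted multigraph $H$ on the nodes of $G$. For each arc $e$ of $G$ it contains:

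- a copy of $e$ of weight $\rho_e$, called a *start arc*;
- for each $i$ with $\gamma_i<0$, a copy of $e$ of weight $|\gamma_i|\lambda^i_e$, labeled $i$;
- for each $i$ with $\gamma_i>0$, a reversed copy of $e$ of weight $\gamma_i\lambda^i_e$, labeled $i$.

The net inflow at a job $j$ is the coefficient of $x_j$ in $R-\sum\gamma_iY_i$, and the net inflow at node 1 is the constant term. By (4) these vanish, and hence so does the net inflow at node 0. The weights therefore form a circulation. The dual player decomposes it into simple directed cycles $\Gamma$ with weights $w_\Gamma$. The primal player writes $x=\sum_S\mu_SS$ as a convex combination of closures.

**Protocol Template**

1. The primal player picks a closure $S$ and an arc $e$ with probability $\mu_S\rho_es_e(S)$, and sends $e$.

2. The dual player picks a cycle $\Gamma$ through the start copy of $e$ with probability $w_\Gamma/\rho_e$. Let its nodes be $v_1,\dots,v_L$, beginning at the head of $e$. Thus $v_1\in S$ and $v_L\notin S$.

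3. *Forward search.* The dual player asks whether the nodes in positions $2,4,8,\dots$ are in $S$, replacing a position beyond $L$ by $L$, until the answer is no. He then bisects between this position and the last position known to be in $S$. This yields an arc of $\Gamma$ that leaves $S$.

4. *Backward search.* He does the same along $v_L,v_{L-1},\dots,v_1$, with the roles of $S$ and its complement exchanged. This again yields an arc of $\Gamma$ that leaves $S$.

5. The dual player lists the labels of the two arcs found.

**Notes:**

1. The probabilities in Step 1 add up to $R(x)=1$.
2. Only reversed arcs can leave a closure, so the arcs found do have labels.
3. There are $O(\log(N+2))$ questions, each naming one node. The cost is $O(\log^2(N+2))$.
4. Bisection along a path is the standard protocol for connectivity [KW90]. Here a cycle may cross $S$ many times, and plain bisection could be drawn to a rare, useless crossing. The two doubling searches prevent this.

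**Lemma 12** *Suppose that an index $i^*$ satisfies*

$$\delta:=\sum_{i\ne i^*}|\gamma_i|\,Y_i(x)\le\frac19. \tag{5}$$

*Then $i^*$ is listed with probability at least $1/3$.*

*Proof.* Consider the triples $(S,\Gamma,f)$ in which $f$ is an arc of $\Gamma$ with exactly one end in $S$. Give such a triple mass $\mu_Sw_\Gamma$. Steps 1 and 2 select a triple whose arc is a start arc, with probability equal to its mass. The triples whose arc is labeled $i$ have total mass $|\gamma_i|Y_i(x)$. By (4) and (5), $\gamma_{i^*}Y_{i^*}(x)\ge1-\delta$. So $\gamma_{i^*}>0$, and in every triple labeled $i^*$ the arc leaves $S$.

The two searches make sense from any arc of $\Gamma$ that enters $S$, whether or not it is a start arc. We claim that every arc $f$ of $\Gamma$ that leaves $S$ is found from some entering arc.

The nodes of $\Gamma$ split into maximal runs, alternately inside and outside $S$. The arc $f$ joins an inside run of $\ell$ nodes to an outside run of $\ell'$ nodes. Suppose that $\ell\le\ell'$, and search forward from the arc that enters this inside run. The first position queried beyond $\ell$ is at most $2\ell\le\ell+\ell'$, so it lies in the outside run. The bisection stays within the two runs, and returns $f$. If $\ell>\ell'$, the same reasoning applies to the backward search from the arc that follows the outside run. This proves the claim.

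Each entering arc finds at most two arcs. Hence the entering triples from which label $i^*$ is found have mass at least $(1-\delta)/2$. An entering arc that is not a start arc has a label $i$ with $\gamma_i<0$, and such triples have mass at most $\delta$. The probability of listing $i^*$ is therefore at least $(1-\delta)/2-\delta\ge1/3$. ■

### 4.1 Applying the template to production scheduling

Let $|U|=|W|=n\ge2$. Let $L_n$ be the polytope in variables $v_a,v_b,v_{ab}\in[0,1]$, for $a\in U$ and $b\in W$, defined by

$$v_a\le v_{ab},\qquad v_b\le v_{ab},\qquad\sum_{a\in U}v_a-\sum_{b\in W}v_b=1. \tag{6}$$

For $|A|=|B|+1$, let $v(A,B)\in L_n$ be the point that agrees with the incidence vector of $A\cup B$ on $U\cup W$ and has $v_{ab}=\max\{v_a,v_b\}$.

**Lemma 13** *The product $L_n^q$ of $q$ copies of $L_n$ is affinely isomorphic to a face of an instance of PCPSP with the parameters given in Theorem 4.*

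*Proof.* The periods are $0,1,\dots,q$, and the side constraints are $\sum_jy_{j,t}\le n+1$ for $1\le t\le q$. For each factor $t$ of the product, create jobs $a,b,ab$ with precedences $(a,ab)$ and $(b,ab)$. Also create twins $a',b'$ with precedences $(a',a)$ and $(b,b')$. This makes $n^2+4n$ jobs per factor.

Impose the following conditions on the jobs of factor $t$. Each is obtained by making constraints of (1)–(2) tight.

- Jobs $a,b,ab$ use only period 0. Call the fractions performed $v_a,v_b,v_{ab}$.
- Job $a'$ uses only period $t$, and its precedence is tight in that period. Thus $y_{a',t}=v_a$.
- Job $b'$ uses only periods $0$ and $t$, is fully performed, and its precedence is tight in period 0. Thus $y_{b',0}=v_b$ and $y_{b',t}=1-v_b$.
- The side constraint of period $t$ is tight. Thus $\sum_av_a+\sum_b(1-v_b)=n+1$.

The remaining constraints on the twins then hold automatically. What is left is (6) and the bounds $0\le v\le1$, for each factor. ■

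*Proof of Theorem 4.* By Lemma 13 and Observation 7, we may assume that $L_n^q$ has a formulation of size $N$ with at most $q-1$ side constraints.

Fix $a_0\in U$. In each factor consider the nonnegative functions

$$v_a,\qquad v_b,\qquad\bar v=1-v_{a_0},\qquad p_{ab}=v_{ab}-v_a,\qquad p'_{ab}=v_{ab}-v_b.$$

The following two kinds of *relation* vanish on $L_n$:

$$v_a+p_{ab}-v_b-p'_{ab},\qquad\qquad\sum_{a\ne a_0}v_a-\sum_bv_b-\bar v. \tag{7}$$

Moreover, each relation has a *resting point* in $L_n$, at which every one of its terms is zero. For the first kind take $v(\{a_1\},\emptyset)$ with $a_1\ne a$. For the second take $v(\{a_0\},\emptyset)$.

Apply Lemma 8 to these functions, in all factors, and denote the resulting functions by the corresponding capital letters. By part (c), substituting capital letters in (7) gives elements $g_{ab}$ and $g_0$ of $Z$. Apply Lemma 9 to all of these, with two relations conflicting when they belong to the same factor. Since $|M|\le q-1$, some factor contains no member of $M$. From now on the symbols refer to this factor.

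Put $R=V_{a_0}+\bar V$. For every bijection $\sigma:U\to W$,

$$\sum_ag_{a\sigma(a)}-g_0\;=\;R-\sum_a\bigl(P'_{a\sigma(a)}-P_{a\sigma(a)}\bigr).$$

The left side is a linear combination of the $g_m$, $m\in M$. So the holder of $\sigma$ knows an identity (4) with coefficient $+1$ on each $P'_{a\sigma(a)}$ and $-1$ on each $P_{a\sigma(a)}$. Its other nonzero coefficients are on terms of relations in $M$. This player takes the dual role.

The holder of $(A,B)$ takes the primal role. She forms a point of $L_n^q$ that equals $v(A,B)$ in our factor. In each factor that contains a relation of $M$ she uses the resting point of that relation, and elsewhere any point. Lemma 8(b) gives her a point $x$. At $x$ we have $R=1$, and all terms of the relations in $M$ are zero. Further, $P'_{ab}(x)$ is the indicator of "$a\in A$, $b\notin B$", and $P_{ab}(x)$ is the indicator of "$a\notin A$, $b\in B$".

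On a critical input, (3) shows that (5) holds with $\delta=0$, where $i^*$ is the index of $P'_{a^*\sigma(a^*)}$. The players run the template, and spend $O(\log n)$ more bits testing whether a listed index names a witness. Lemmas 11 and 12 give $n=O(\log^2(N+2)+\log n)$, and the theorem follows. ■

### 4.2 Applying the template to assignment

In this application the two players of the Hall game exchange roles.

*Proof of Theorem 5.* We first move $\pi(K)$ inside $B_n$. Let $\bar J$ be the matrix with all entries $1/n$, and let

$$\Pi(X)=\bar J+(I-\bar J)X(I-\bar J).$$

The matrix $\Pi(X)$ has all row and column sums equal to 1. The map $\Pi$ fixes $B_n$ pointwise, and increases entrywise $\ell_\infty$ distances by a factor of at most 4. Replace $\pi$ by $(1-4n\epsilon)\,\Pi\circ\pi+4n\epsilon\bar J$, and let $Q$ be the new image of $K$. Then $Q\subseteq B_n$. For every permutation, $Q$ contains a matrix whose entries off that permutation are at most $8\epsilon$.

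Apply Lemma 8 to $Q$ and the $n^2$ matrix entries, obtaining functions $Y_{ab}$. Put

$$r_a=\sum_bY_{ab},\qquad c_b=\sum_aY_{ab},\qquad g_{ab}=r_a-c_b.$$

By part (c), all $g_{ab}$ lie in $Z$. Apply Lemma 9, with two pairs conflicting when they share a row or a column. We obtain a matching $M$ with $|M|\le q$. Let $U$ and $W$ be the rows and columns that it does not cover, and let $k=|U|\ge n-q$. We may assume $k\ge1$. Then

$$g_{ab}\text{ is a combination of the }g_m,\ m\in M,\text{ with coefficients in }[-1,1],\quad\text{for all }(a,b)\in U\times W. \tag{8}$$

We play the Hall game on $U$ and $W$. Fix $a_0\in U$ and put $R=r_{a_0}$. Given $(A,B)$, the function

$$\sum_{a\in A}r_a-\sum_{b\in B}c_b-r_{a_0}$$

is a signed sum of at most $n$ functions $g_{ab}$ with $(a,b)\in U\times W$. If $a_0\in A$, pair $A\setminus\{a_0\}$ with $B$. Otherwise pair $A\setminus\{a_1\}$ with $B$ for some $a_1\in A$, and use $r_{a_1}-r_{a_0}=g_{a_1b}-g_{a_0b}$ for any $b\in W$. This takes $|A|+1\le k$ terms.

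By (8), the function equals $\sum_{m\in M}\kappa_mg_m$ with all $|\kappa_m|\le n$. Therefore

$$R=\sum_{a,b}(\alpha_a-\beta_b)\,Y_{ab},$$

where $\alpha$ is the incidence vector of $A$ on $U$, $\beta$ is that of $B$ on $W$, and $\alpha_a=\beta_b=-\kappa_m$ for $m=(a,b)\in M$. The holder of $(A,B)$ takes the dual role, with $\gamma_{ab}=\alpha_a-\beta_b$. Note that $|\gamma_{ab}|\le2n$, and that $\gamma$ vanishes on $M$.

The holder of $\sigma$ extends it by $M$ to a full permutation. By Lemma 8(b) she has a point $x$ with $R(x)=1$ at which every $Y_{ab}$ off this permutation is at most $8\epsilon$. On a critical input, (3) shows that $\gamma$ vanishes on every pair of the permutation other than the witness. With the witness as $i^*$,

$$\delta\le n^2\cdot2n\cdot8\epsilon<\frac19.$$

As before, Lemmas 11 and 12 give $k=O(\log^2(N+2)+\log k)$, and the theorem follows. ■

## 5 Integral Formulations

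For integral formulations we can replace communication by counting. We will find a chain of arcs for each row and for each column, much as in the rotation poset of a stable matching instance. In [PP21] such chains are revealed one by one in random order. Our chains may meet each other exponentially many times, so that revealing one is expensive. It turns out to be enough to reveal ten.

*Proof of Theorem 6(a).* Apply Lemma 8, including (d), to $B_n$ and its matrix entries. Obtain $M$, $U$, $W$ and $k\ge n-q$ as in Section 4.2. We must show that $k\le10\log(2N+3)$, so we may assume $k\ge11$.

*Removing the side constraints.* Pass to the face of $P(G')$ on which $Y_{ab}=0$ for all $(a,b)\notin M\cup(U\times W)$. This face contains a preimage of every permutation that extends $M$. On it $g_m=0$ for all $m\in M$. By (8), the $U\times W$ block of $Y$ therefore has all its row and column sums equal. Represent the face by an acyclic precedence graph with at most $N$ jobs, by adding reverse arcs and contracting.

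By integrality, the block of each closure is either zero or a permutation matrix. The matrix of any bijection $\sigma:U\to W$ is a convex combination of such blocks. Hence it is the block of some closure, which we call $S_\sigma$.

*The chains.* In an acyclic precedence graph, $\{1\}$ is a closure. For each job $j$, the set of nodes reachable from $j$ is a closure, and it remains one when $j$ is deleted. As $Y_{ab}$ is integral on closures, it follows that its coefficients are integers. The identity $Y_{ab}=\sum_e\lambda^{ab}_es_e$ is a network flow system in $\lambda^{ab}$. It has a nonnegative solution because $Y_{ab}\ge0$, so it has a nonnegative integral one. Fix such a solution for each $(a,b)\in U\times W$.

Let $\mathcal R_a$ be the set of arcs $e$ with $\lambda^{ab}_e>0$ for some $b$, and let $\mathcal C_b$ be the set of those with $\lambda^{ab}_e>0$ for some $a$. Every arc enters some closure, and the row and column sums of a block are at most 1. So each arc of $\mathcal R_a$ has a unique such $b$, which we call its *label* in $\mathcal R_a$. For the same reason, no closure is entered by two arcs of one set $\mathcal R_a$ or $\mathcal C_b$.

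Let $(i,j)$ and $(i',j')$ be two arcs of one such set. The nodes reachable from $j$ or $j'$ form a closure, which must therefore contain $i$ or $i'$. By acyclicity, either $j'$ reaches $i$ or $j$ reaches $i'$. Thus the arcs of the set lie along a single directed path, and there are at most $N+1$ of them.

Define the *state* of an arc under a closure as the number of its ends in that closure. Along the path the states are nondecreasing, and at most one of them equals 1. So the states of all the arcs in one set can take at most $2N+3$ joint values.

*The count.* Choose a uniformly random bijection $\sigma$ and, independently, a uniformly random set $J\subseteq W$ of ten columns. Let $\xi$ record the states under $S_\sigma$ of all arcs in $\mathcal C_b$, $b\in J$. The conditional entropy of $\xi$ given $J$ is at most $10\log(2N+3)$.

Fix a row $a$. Exactly one arc $e$ of $\mathcal R_a$ enters $S_\sigma$, and its label is $\sigma(a)$. From $(J,\xi)$ we know the states of the arcs of $\mathcal R_a$ whose labels lie in $J$. If one of them has state 1, we know $\sigma(a)$, and we set $\Lambda_a=\{\sigma(a)\}$. Otherwise these arcs cut $\mathcal R_a$ into stretches, and their states tell us which stretch contains $e$. In that case let $\Lambda_a$ be the set of labels in this stretch. Either way, $\Lambda_a$ is determined by $(J,\xi)$ and contains $\sigma(a)$.

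Now fix $\sigma$, and condition on $\sigma(a)\notin J$. Order the other $k-1$ labels by their first appearance after $e$ in $\mathcal R_a$, putting last those that do not appear. The expected number of labels that precede all ten members of $J$ is $(k-11)/11$. The same holds going backward from $e$. Hence

$$E\,|\Lambda_a|\le1+\frac{2(k-11)}{11}\le\frac{2k}{11}.$$

The bound also holds when $\sigma(a)\in J$. By the chain rule, subadditivity of entropy and Jensen's inequality,

$$k\log\frac ke\;\le\;\log k!\;\le\;10\log(2N+3)+k\log\frac{2k}{11}.$$

Since $11/(2e)>2$, this gives $k\le10\log(2N+3)$. ■

For the upper bound, call a finite set $V$ of points *$m$-representable* if some affine map takes the closures of an acyclic precedence graph with at most $m$ jobs onto $V$. A single point is 0-representable.

**Lemma 14** *A set given by an expression built from unions, Minkowski sums and $\ell$ occurrences of single points is $(\ell-1)$-representable.*

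*Proof.* Let $V_1,V_2$ be represented by maps $\pi_1,\pi_2$ on disjoint job sets $\mathcal N_1,\mathcal N_2$, with variables $x^1,x^2$. Then $\pi_1(x^1)+\pi_2(x^2)$ represents $V_1+V_2$.

For the union add one job $u$, with arcs $(j,u)$ for $j\in\mathcal N_2$ and $(u,i)$ for $i\in\mathcal N_1$, and use the map

$$\pi_1(x^1)+\pi_2(x^2)-(1-x_u)\,\pi_2(\mathbf 0)-x_u\,\pi_1(\mathbf 1).$$

If $x_u=0$, then $x^2=\mathbf 0$, the closure $x^1$ is arbitrary, and the value is $\pi_1(x^1)$. If $x_u=1$, then $x^1=\mathbf 1$, the closure $x^2$ is arbitrary, and the value is $\pi_2(x^2)$. The lemma follows by induction. ■

*Proof of Theorem 6(b).* We use color coding [AYZ95]. Call $k$ of the columns *special*. A random map from the rows to $\{1,\dots,k\}$ is injective on a given set of $k$ rows with probability at least $e^{-k}$. By the union bound, there is a family $\mathcal H$ of at most $\lceil e^kk\ln n\rceil\le e^kn^2$ surjective maps such that every set of $k$ rows is mapped injectively by one of them.

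For a nonempty set $T$ of rows and a special column $b$, let $V(T,b)$ consist of the 0/1 matrices that assign one row of $T$ to $b$, assign each other row of $T$ to one non-special column, and are zero outside $T$. This is a union over the row sent to $b$, of a sum over the rows, of a union over columns. So it has an expression with at most $n^3$ points. (If $k=n$, only singletons $T$ will occur.)

Fix $h\in\mathcal H$. For a set $I$ of colors and a set $J$ of equally many special columns, let

$$F_h(I,J)=\bigcup_{\phi}\ \sum_{i\in I}V\bigl(h^{-1}(i),\phi(i)\bigr),$$

where $\phi$ ranges over the bijections from $I$ to $J$. Splitting $I$ into nearly equal halves $I_1,I_2$ gives

$$F_h(I,J)=\bigcup_{J_1\subseteq J,\ |J_1|=|I_1|}\bigl(F_h(I_1,J_1)+F_h(I_2,J\setminus J_1)\bigr).$$

For $|I|=m$ the union has at most $2^{m-1}$ terms. By induction, the full expansion has at most $8^{m-1}$ occurrences of sets $V(T,b)$, because $2^m8^{\lceil m/2\rceil-1}\le8^{m-1}$ for $m\ge2$.

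Let $V$ be the union over $h\in\mathcal H$ of $F_h$, taken with all colors and all special columns. By Lemma 14, $V$ is representable with at most $e^k8^{k-1}n^5$ jobs. Each matrix in $V$ has exactly one 1 in each row and in each special column. By the choice of $\mathcal H$, the set $V$ contains all permutation matrices.

Add the $n-k$ side constraints stating that each non-special column has sum at most 1. The entries add up to $n$, so these constraints hold with equality, and the image is exactly $B_n$. The formulation is integral, and its size is at most $22^kn^5$. ■

**Comment:** For formulations of $B_n$ that need not be integral, our bounds on the size required to save $k$ side constraints are $2^{\Omega(\sqrt k)}$ and $2^{O(k)}n^5$. We have not closed this gap. Our lower bounds also depend on the graph structure of precedences, and we do not know whether Theorem 4 survives when they are replaced by an arbitrary totally unimodular system.
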